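\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\norme}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}

\begin{document}

\title{Exceptional diffusivities and minimal control time for the linearized Boussinesq system in a two dimensional channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Boussinesq system linearized at rest in a periodic two dimensional channel with no-slip walls, for velocities with zero horizontal mean. The only control is the temperature of the upper wall, on an arbitrary space-time set of positive measure. For all values of the viscosity $\nu$, the diffusivity $\alpha$ and the width, we determine the closure of the reachable space, and the minimal time $T_0\in[0,+\infty]$ needed to steer all its elements to rest. Approximate controllability holds if and only if $\alpha$ avoids an explicit countable dense set. The time $T_0$ is given by a Diophantine formula which does not involve the heated part of the wall, and it takes every value in $[0,+\infty]$. Null-controllability holds in any time when $\alpha=\nu$ and, for any fixed $\alpha$ and $\nu$, for all widths outside a set of Hausdorff dimension zero. We also show that heating both walls leaves a dense set of exceptional diffusivities. The proof combines a factorization of the coupling between Stokes and heat modes with a propagation of smallness estimate for the adjoint heat flux, which holds whether the system is controllable or not.
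\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Let $L>0$, $\T=\R/2\pi\Z$ and $\Omega=\T\times(0,L)$, with boundary $\Gamma$. The channel $\Omega$ contains a fluid of viscosity $\nu>0$ and thermal diffusivity $\alpha>0$. In the Boussinesq model, its velocity $u=(u_1,u_2)$, pressure $p$ and temperature $\theta$ obey
\[
\partial_t u+(u\cdot\nabla)u-\nu\Delta u+\nabla p=\theta e_2,\qquad \dive u=0,\qquad \partial_t\theta+u\cdot\nabla\theta-\alpha\Delta\theta=0,
\]
where $e_2=(0,1)^T$. The fluid sticks to the walls, and we may only choose the temperature $h$ of the upper wall. Dropping the quadratic terms, we get the control system studied here:
\begin{equation}\label{eq:sys}
\left\{
\begin{array}{ll}
\partial_t u-\nu\Delta u+\nabla p=\theta e_2,\quad \dive u=0&\text{in }(0,T)\times\Omega,\\
\partial_t\theta-\alpha\Delta\theta=0&\text{in }(0,T)\times\Omega,\\
u=0&\text{on }(0,T)\times\Gamma,\\
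\theta(t,x_1,0)=0,\quad\theta(t,x_1,L)=h(t,x_1)&\text{on }(0,T)\times\T,\\
(u,\theta)(0)=U_0&\text{in }\Omega.
\end{array}
\right.
\end{equation}
The horizontal mean $\int_\T u\,dx_1$ does not depend on $h$, so we always take it equal to zero.

Le Balc'h \cite[Theorem 2.1]{LB19} proved that \eqref{eq:sys} is approximately controllable, between states of zero horizontal mean, when $h$ acts on the whole upper wall, $\alpha<\nu$, and $\alpha$ lies outside a countable set. He conjectured that the condition $\alpha<\nu$ is not needed and that controllability does fail for some $\alpha$. He also asked whether heating the two walls removes the exceptional values, and whether \eqref{eq:sys} is null-controllable, see \cite[Remark 2.2 and Section 4.1]{LB19}. We know of no later result on these four questions.

We answer them for all $(\alpha,\nu,L)$, and with localized controls. The mechanism is the following. A Stokes mode with decay rate $\lambda$ feels the control through one scalar product, that of its vertical velocity with the temperature profile which decays at the same rate $\lambda$ and vanishes on the lower wall. We find all the zeros of this scalar product as a function of $\lambda/\alpha$. A mode which falls on a zero is lost, and modes which come exponentially close to a zero create a minimal time.

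\section{Main results}

\subsection{Functional framework}

The state $U=(u,\theta)$ lives in
\[
\X=\mathbf H\times L^2(\Omega),\qquad
\mathbf H=\Big\{u\in L^2(\Omega)^2\ ;\ \dive u=0,\ u_2=0\text{ on }\Gamma,\ \int_\T u\,dx_1=0\Big\}.
\]
No condition is put on the mean of $\theta$. Functions are complex valued; for real data one takes the real part of the control. After time reversal, the adjoint system for $\Phi=(\psi,\xi)$ is
\begin{equation}\label{eq:adj}
\partial_t\psi-\nu\Delta\psi+\nabla q=0,\quad\dive\psi=0,\quad\partial_t\xi-\alpha\Delta\xi=\psi_2\ \text{ in }\Omega,\qquad(\psi,\xi)=0\ \text{ on }\Gamma.
\end{equation}
It defines an exponentially stable analytic semigroup on $\X$. We call
\[
Y(t,x_1)=\partial_2\xi(t,x_1,L)
\]
the \emph{flux} of $\Phi$. The trace inequality $\norme{Y}_{L^2(\T)}^2\le C\norme{\xi}_{H^1}\norme{\xi}_{H^2}$ gives
\begin{equation}\label{eq:trace}
\norme{Y(t)}_{L^2(\T)}\le Ct^{-3/4}\norme{\Phi(0)}_\X.
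\end{equation}
Solutions of \eqref{eq:sys} are defined by transposition, that is by the identity
\begin{equation}\label{eq:dual}
\langle U(T),\Phi(0)\rangle-\langle U_0,\Phi(T)\rangle=-\alpha\int_0^T\!\!\int_\T h(t,x_1)\overline{Y(T-t,x_1)}\,dx_1dt
\end{equation}
and its analogues at earlier times. If $h$ is bounded, then $U\in C([0,T];\X)$ by \eqref{eq:trace}. If $h$ is only square integrable, one takes $\Phi(0)$ in the domain of the generator. Then $u\in C([0,T];\mathbf H)$ and $\theta\in L^2((0,T)\times\Omega)\cap C([0,T];H^{-1}(\Omega))$, with continuous dependence on $(U_0,h)$, see \cite[Section 10.7]{TW09} for the heat equation. Our positive results use bounded controls, and our negative results allow $L^2$ controls.

For a measurable set $D\subset(0,T)\times\T$ of positive measure, elements of $L^p(D)$ are extended by zero. The last time at which the control acts is
\[
t_D=\sup\{t\in(0,T)\ ;\ |D\cap((t,T)\times\T)|>0\}.
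\]

\subsection{Exceptional diffusivities and minimal time}

Set $\ell=L/2$. For integers $k,j\ge1$, let $m_{k,j}$ be the unique positive root of
\begin{equation}\label{eq:root}
mL-2\arctan\frac mK=j\pi,\qquad K=\begin{cases}k\tanh(k\ell)&\text{if $j$ is odd},\\ k\coth(k\ell)&\text{if $j$ is even}.\end{cases}
\end{equation}
At horizontal frequency $\pm k$, the eigenvalues of the Stokes operator and of the Dirichlet Laplacian are respectively (see Proposition \ref{prop:spec})
\[
s_{k,j}=k^2+m_{k,j}^2,\qquad d_{k,n}=k^2+(n\pi/L)^2,\qquad j,n\ge1.
\]
Throughout, $n\equiv j$ means that $n$ and $j$ have the same parity. We define
\begin{gather}
Z^S_{k,j}=\{s_{k,n}\ ;\ n\equiv j,\ n\ne j\},\qquad Z_{k,j}=Z^S_{k,j}\cup\{d_{k,n}\ ;\ n\not\equiv j\},\label{eq:Z}\\
\mathcal N=\Big\{\frac{\nu s_{k,j}}z\ ;\ k,j\ge1,\ z\in Z_{k,j}\Big\},\qquad\mathcal I=\{(k,j)\ ;\ \nu s_{k,j}\in\alpha Z_{k,j}\}.\label{eq:N}
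\end{gather}
Thus $\mathcal I$ is empty if and only if $\alpha\notin\mathcal N$. Each $(k,j)\in\mathcal I$ gives two eigenfunctions $\Psi_{\pm k,j}$ of the adjoint system, written explicitly in \eqref{eq:Psi}. We denote by $\X_c$ the orthogonal complement of all of them, so that $\X_c=\X$ exactly when $\alpha\notin\mathcal N$.

Put $\delta_{k,j}=\min\{1,\dist(\nu s_{k,j},\alpha Z_{k,j})\}$ if $(k,j)\notin\mathcal I$, and $\delta_{k,j}=1$ if $(k,j)\in\mathcal I$. Finally, let
\begin{equation}\label{eq:T0}
T_0=\limsup_{k+j\to\infty}\frac{\log(1/\delta_{k,j})}{\nu s_{k,j}}\in[0,+\infty],\qquad
\Theta_b(T)=\sup_{k,j\ge1}\frac{e^{b(k+j)-\nu s_{k,j}T}}{\delta_{k,j}}\quad(b\ge0).
\end{equation}

\begin{theo}\label{th:main}
Let $\alpha,\nu,L,T>0$ and let $D\subset(0,T)\times\T$ be measurable, of positive measure.
\begin{enumerate}
\item[(i)] The states reached at time $T$ from $0$ with controls in $L^\infty(D)$ form a dense subspace of $\X_c$. No $L^2$ control steers a datum outside $\X_c$ to zero. In particular, \eqref{eq:sys} is approximately controllable in $\X$ if and only if $\alpha\notin\mathcal N$.
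\item[(ii)] If $t_D>T_0$, there is $C$ such that every $U_0\in\X_c$ is steered to $U(T)=0$ by some $h\in L^\infty(D)$ with $\norme h_{L^\infty}\le C\norme{U_0}_\X$. If $t_D<T_0$, some $U_0\in\X_c$ cannot be steered to zero by any $h\in L^2(D)$.
\item[(iii)] Let $D=(0,T)\times\omega$, with $|\omega|>0$. There is $C=C(\alpha,\nu,L,\omega)$ such that, if $\Theta_C(T)<\infty$, every $U_0\in\X_c$ is steered to $U(T)=0$ by some $h\in L^\infty(D)$ with
\[
\norme h_{L^\infty}\le Ce^{C/T}\big(1+\Theta_C(T)\big)\norme{U_0}_\X.
\]
If $\Theta_0(T)=\infty$, some $U_0\in\X_c$ cannot be steered to zero by any $h\in L^2(D)$.
\end{enumerate}
\end{theo}

We say that $(\alpha,\nu,L)$ is \emph{regular} if $\alpha\notin\mathcal N$ and $\inf_{k,j}e^{k+j}\delta_{k,j}>0$. Since $s_{k,j}$ is comparable to $(k+j)^2$, regular parameters satisfy $T_0=0$. By (iii), the system is then null-controllable in $\X$ in any time $T$, from any $\omega$ of positive measure, with cost at most $Ce^{C/T}$.

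\begin{theo}\label{th:arith}
\begin{enumerate}
\item[(i)] If $\alpha=\nu$, then $(\alpha,\nu,L)$ is regular for every $L>0$.
\item[(ii)] Fix $\nu$ and $L$. The set $\mathcal N$ is countable and dense in $(0,\infty)$. The values of $\alpha$ for which $(\alpha,\nu,L)$ is not regular form a set of Hausdorff dimension zero. Nevertheless, $T_0=+\infty$ for all $\alpha$ in a dense $G_\delta$ set.
\item[(iii)] Fix $\nu$, $L$ and $\tau\in(0,\infty)$. There are two dense sets of $\alpha\notin\mathcal N$ on which $T_0=\tau$. On the first one, \eqref{eq:sys} is null-controllable at the critical time $T=\tau$ from $(0,\tau)\times\omega$ whenever $|\omega|>0$. On the second one it is not, even if $\omega=\T$.
\item[(iv)] Fix any $\alpha\ne\nu$. The widths $L$ for which $\alpha\in\mathcal N$ form a countable dense set. Those for which $(\alpha,\nu,L)$ is not regular form a set of Hausdorff dimension zero.
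\end{enumerate}
\end{theo}

\begin{theo}\label{th:two}
Replace the condition on the lower wall by $\theta(t,x_1,0)=h_0(t,x_1)$. Let $h_0$ and $h$ act on $(0,T)\times\omega_0$ and $(0,T)\times\omega$, where $\omega_0,\omega\subset\T$ have positive measure. Then Theorem \ref{th:main} (with $t_D=T$, and constants depending also on $\omega_0$) and Theorem \ref{th:arith} remain true, provided that $Z_{k,j}$ is replaced by $Z^S_{k,j}$ in all the definitions. In particular, approximate controllability still fails for a dense set of $\alpha$.
\end{theo}

\begin{rmk}
We compare these statements with \cite{LB19}.
\begin{itemize}
\item Theorem \ref{th:main}(i) contains \cite[Theorem 2.1]{LB19}. It removes the condition $\alpha<\nu$, localizes the control, includes the mean temperature, and gives a condition which is also necessary. With Theorem \ref{th:arith}(ii), this proves the two conjectures recalled in the introduction.
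\item Theorem \ref{th:main}(ii) answers the question of null-controllability. Theorem \ref{th:two} answers the question on two heated walls, in the negative.
\item The set $\mathcal N$ cannot be read off from the coincidences between the eigenvalues $-\nu s_{k,j}$ and $-\alpha d_{k,n}$ of the system. A coincidence with $n\equiv j$ is not by itself an obstruction, whereas the relation $\nu s_{k,j}=\alpha s_{k,n}$, with $n\equiv j$ and $n\neq j$, is one.
\end{itemize}
\end{rmk}

\section{Proof of the main results}

Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $(\alpha,\nu,L)$. For $\kappa\in\Z$ we write $k=|\kappa|$ and $\phi_\kappa(x_1)=(2\pi)^{-1/2}e^{i\kappa x_1}$. The words even and odd, for a function of $x_2$, refer to the variable $r=x_2-\ell$.

\subsection{Spectral analysis and the coupling function}

The Stokes spectrum of the channel is known, see \cite{CMR18}. We need it sorted by parity.

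\begin{prop}\label{prop:spec}
The space $\mathbf H$ has an orthonormal basis of Stokes eigenfunctions
\[
v_{\kappa,j}=\Big(\frac i\kappa w_{k,j}'(x_2),\,w_{k,j}(x_2)\Big)\phi_\kappa(x_1),\qquad\kappa\ne0,\ j\ge1,
\]
with eigenvalues $s_{k,j}$. The real function $w_{k,j}$ is even if $j$ is odd, and odd if $j$ is even. Moreover $d_{k,j}<s_{k,j}<d_{k,j+1}$, and the set $\Sigma_k=\{s_{k,j},d_{k,j}\ ;\ j\ge1\}$ satisfies, for all $k\ge1$ and $a,R>0$,
\begin{equation}\label{eq:count}
\#(\Sigma_k\cap[0,R])\le C\sqrt R,\quad\#(\Sigma_k\cap[a,a+R])\le C(1+\sqrt R),\quad\inf_{z\ne z'\in\Sigma_k}|z-z'|\ge\frac ck.
\end{equation}
\end{prop}

\begin{proof}
The Stokes operator is self-adjoint with compact resolvent. It commutes with horizontal translations and with the reflection in $\{r=0\}$. So we may look for eigenfunctions $v$ of the above form, with $w$ even or odd. The eigenvalue $s=\norme{\nabla v}^2/\norme v^2$ is larger than $k^2$, and we write $s=k^2+m^2$ with $m>0$. Eliminating the pressure gives
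\begin{equation}\label{eq:ode}
(\partial_r^2-k^2)(\partial_r^2+m^2)w=0,\qquad w=w'=0\ \text{ at }r=\pm\ell.
\end{equation}
An even solution is a combination of $\cos mr$ and $\cosh kr$. A nonzero one exists if and only if $m\sin m\ell+k\tanh(k\ell)\cos m\ell=0$. For odd solutions the condition is $m\cos m\ell-k\coth(k\ell)\sin m\ell=0$. In each case the solution is unique up to a factor.

These two conditions amount to \eqref{eq:root} for some $j\in\Z$, respectively odd and even. The left-hand side of \eqref{eq:root} exceeds $-\pi$, so $j\ge0$. The value $j=0$ is impossible, because $k\coth(k\ell)>1/\ell$ and $\arctan(m/K)<m/K$. For $j\ge1$ there is a root, and all the roots lie in $(j\pi/L,(j+1)\pi/L)$. On this interval the derivative $L-2K/(K^2+m^2)\ge L-1/m$ is positive, so the root is unique.

This proves the interlacing. The two counting bounds follow, since $\sqrt{z-k^2}$ stays in an interval of length $\sqrt R$ when $z$ stays in an interval of length $R$. Finally, $c\le K\le Ck$ and $m=m_{k,j}\ge\pi/L$, so
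\[
s_{k,j}-d_{k,j}\ge\frac{2m}L\arctan\frac mK\ge\frac ck,\qquad d_{k,j+1}-s_{k,j}\ge\frac{2m}L\arctan\frac Km\ge c.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:prod}
For all $k\ge1$, $Z\subset\Sigma_k$ and $\sigma>0$,
\[
\prod_{z\in Z}\Big|1-\frac\sigma z\Big|\ge ce^{-C\sqrt\sigma}\min\{1,\dist(\sigma,Z)\}.
\]
\end{lem}

\begin{proof}
The factors with $z<\sigma/2$ are at least $1$. Those with $z>2\sigma$ are at least $e^{-2\sigma/z}$, and $\sum_{z>2\sigma}1/z\le C\sigma^{-1/2}$ by \eqref{eq:count}. Let $z_1,\dots,z_N$ be the remaining points, ordered by distance to $\sigma$. We may assume $N\ge1$, and then $k^2\le2\sigma$. By \eqref{eq:count}, $|z_n-\sigma|\ge c/k$ for $n\ge2$, and $|z_n-\sigma|\ge cn^2$ for $n>n_0$, where $n_0$ depends only on $L$. Hence
\[
\prod_{n=1}^N\frac{|z_n-\sigma|}{z_n}\ge ck^{-n_0}|z_1-\sigma|\Big(\frac{N!}{(C\sqrt\sigma)^N}\Big)^2\ge ck^{-n_0}|z_1-\sigma|\,e^{-2C\sqrt\sigma}.
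\]
The power of $k$ is absorbed by the exponential.
\end{proof}

For fixed $k\geq 1$, let
\[
V(\sigma,x)=\frac{\sin(x\sqrt{\sigma-k^2})}{\sqrt{\sigma-k^2}},\qquad E=\partial_xV\ \text{ if $j$ is odd},\qquad E=V\ \text{ if $j$ is even}.
\]
These functions solve $y''=(k^2-\sigma)y$, and are entire of order at most $1/2$ in $\sigma$. The coupling between the two equations is measured by
\[
Q_{k,j}(\sigma)=\int_0^Lw_{k,j}(x_2)V(\sigma,x_2)\,dx_2,\qquad P_{k,j}(\sigma)=\int_0^Lw_{k,j}(x_2)E(\sigma,x_2-\ell)\,dx_2.
\]

\begin{prop}\label{prop:fact}
We have
\[
P_{k,j}(\sigma)=P_{k,j}(0)\prod_{z\in Z^S_{k,j}}\Big(1-\frac\sigma z\Big),\qquad Q_{k,j}(\sigma)=Q_{k,j}(0)\prod_{z\in Z_{k,j}}\Big(1-\frac\sigma z\Big),
\]
and both $|P_{k,j}(0)|$ and $|Q_{k,j}(0)|$ are at least $ce^{-C(k+j)}$.
\end{prop}

\begin{proof}
We drop the indices $(k,j)$ and view $w$ as a function of $r$. The operator in \eqref{eq:ode} multiplies $E(\sigma,\cdot)$ by $\sigma(\sigma-s)$. As $w$ and $E$ have the same parity, Green's formula gives
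\[
\sigma(\sigma-s)P(\sigma)=2w''(\ell)\,\partial_rE(\sigma,\ell)-2w'''(\ell)E(\sigma,\ell).
\]
The function $E_0=E(0,\cdot)$ is $\cosh kr$ or $k^{-1}\sinh kr$, so $E_0'(\ell)=KE_0(\ell)$. Taking $\sigma=0$ yields $w'''(\ell)=Kw''(\ell)$. Therefore
\begin{equation}\label{eq:P}
P(\sigma)=\frac{2w''(\ell)S(\sigma)}{\sigma(\sigma-s)},\qquad S(\sigma)=\partial_rE(\sigma,\ell)-KE(\sigma,\ell).
\end{equation}
Now $S$ is the characteristic function of a self-adjoint Sturm--Liouville problem on $(0,\ell)$, so its zeros are real and simple. By the proof of Proposition \ref{prop:spec}, the zeros larger than $k^2$ are the $s_{k,n}$ with $n\equiv j$. For $\sigma=k^2-b^2$ with $b\ge0$, the quotient $\partial_rE/E$ at $r=\ell$ is $b\tanh(b\ell)$ or $b\coth(b\ell)$, which is strictly increasing in $b$. So the only other zero is $\sigma=0$.

We next bound $P(0)=-2w''(\ell)S'(0)/s$ from below. Integrating the derivative of the Wronskian of $E$ and $E_0$ gives $E_0(\ell)S(\sigma)=-\sigma\int_0^\ell EE_0\,dr$. Hence
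\[
|S'(0)|=E_0(\ell)^{-1}\int_0^\ell E_0^2\,dr\ge ce^{-k\ell}.
\]
By \eqref{eq:ode}, the vector $(s^{-n/2}w^{(n)})_{0\le n\le3}$ solves a linear differential system whose matrix has norm at most $C\sqrt s$. At $r=\ell$ this vector has norm at most $C|w''(\ell)|$. Gronwall's lemma and $\norme{v_{k,j}}=1$ give $|w''(\ell)|\ge ce^{-C\sqrt s}$. This proves the bound on $P(0)$. By \eqref{eq:P}, the zeros of $P$ are simple and form the set $Z^S_{k,j}$.

By the addition formula for the sine and by parity, $Q(\sigma)=V(\sigma,\ell)P(\sigma)$ if $j$ is odd, and $Q(\sigma)=\partial_xV(\sigma,\ell)P(\sigma)$ if $j$ is even. The new factor is at least $\min\{1,\ell\}$ at $\sigma=0$. Its zeros are simple, and are the $d_{k,n}$ with $n\not\equiv j$. Hadamard's factorization theorem concludes the proof.
\end{proof}

For $\sigma>0$, set
\[
\chi_{k,j}(\sigma,x_2)=-\frac1\alpha\int_{x_2}^LV(\sigma,y-x_2)w_{k,j}(y)\,dy.
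\]
As a function of $x_2$, it satisfies
\begin{equation}\label{eq:chi}
\alpha(-\chi''+k^2\chi-\sigma\chi)=w_{k,j},\qquad\chi(L)=\chi'(L)=0,\qquad\chi(0)=-Q_{k,j}(\sigma)/\alpha.
\end{equation}
Moreover $|\chi|\le Ce^{kL}$, and $|\chi|\le C$ when $\sigma\ge k^2$. For $z\in Z_{k,j}$, the function $\chi_{k,j}(z,\cdot)$ vanishes at both ends, and we define
\begin{equation}\label{eq:Psi}
\Psi^z_{\kappa,j}=\big(v_{\kappa,j},\,\chi_{k,j}(z,\cdot)\phi_\kappa\big),\qquad\Psi_{\kappa,j}=\Psi_{\kappa,j}^{\nu s_{k,j}/\alpha}\quad\text{if }(k,j)\in\mathcal I.
\end{equation}
For $(k,j)\in\mathcal I$, the function $e^{-\nu s_{k,j}t}\Psi_{\kappa,j}$ solves \eqref{eq:adj} and has zero flux. More generally, testing \eqref{eq:sys} against $\Psi^z_{\kappa,j}$ and using \eqref{eq:chi}, we find that for every $L^2$ control
\begin{equation}\label{eq:quasi}
\Big(\frac d{dt}+\nu s_{k,j}\Big)\langle U,\Psi^z_{\kappa,j}\rangle=(\nu s_{k,j}-\alpha z)\,\langle\theta,\chi_{k,j}(z,\cdot)\phi_\kappa\rangle.
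\end{equation}

\subsection{Sums of exponentials without a gap condition}

The next lemma is a quantitative form of classical facts on Dirichlet series \cite{Sch43}. Its proof uses Leont'ev's interpolating function \cite{Leo76} and a multiplier, as in the moment method \cite{FR71}. What matters is that the constants do not depend on the gaps between the exponents. Let
\[
\mathcal S_\tau=\{t\in\C\ ;\ \operatorname{Re}t\ge\tau,\ |\arg t|\le\pi/8\}.
\]

\begin{lem}\label{lem:exp}
Let $\Lambda$ be a family of positive numbers, each repeated at most twice, with at most $c_0\sqrt R$ terms in $(0,R]$ for every $R>0$. Let $f$ be a finite linear combination of the functions $e^{-\lambda t}$, $\lambda\in\Lambda$, and $te^{-\lambda t}$, $\lambda$ repeated. Put $F(\zeta)=\prod_{\lambda\in\Lambda}(1-\zeta/\lambda)$, and let $\hat f$ be the rational function equal to $\int_0^\infty e^{\zeta t}f(t)\,dt$ for $\zeta<0$. There is $C=C(c_0)$ such that, for all $\tau\in(0,1]$,
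\begin{align}
|(F\hat f)(\zeta)|&\le e^{C/\tau+C\tau|\zeta|}\norme f_{L^1(0,\tau)}&&\text{if }|\arg\zeta|\le\pi/4,\label{eq:expa}\\
|f(t)|&\le e^{C/\tau-\tau\min\Lambda/4}\norme f_{L^1(0,\tau)}&&\text{if }t\in\mathcal S_\tau.\label{eq:expb}
\end{align}
\end{lem}

\begin{proof}
The counting bound gives
\[
\log|F(\zeta)|\le\int_0^\infty\frac{c_0\sqrt R\,|\zeta|}{R(R+|\zeta|)}\,dR=\pi c_0\sqrt{|\zeta|}.
\]
On the rays $\arg\zeta=\pm\pi/4$, each factor of $F$ has modulus at least $2^{-1/2}$, and at least $e^{-2|\zeta|/\lambda}$ if $\lambda>2|\zeta|$. So $|F(\zeta)|\ge e^{-C\sqrt{|\zeta|}}$ on these rays.

\emph{Step 1: the multiplier.} Let $B=2e(\pi c_0+1)^2$, $b_n=B/n^2$ and $n_\tau=\lceil B/\tau\rceil+1$, so that $\tau'=\sum_{n\ge n_\tau}b_n\le\tau$. Define
\[
M(\zeta)=\prod_{n\ge n_\tau}\frac{1-e^{-b_n\zeta}}{b_n\zeta},\qquad G=FM.
\]
In the sector $|\arg\zeta|\le\pi/4$ we have $|(1-e^{-\zeta})/\zeta|\ge e^{-C|\zeta|}$, hence $|M(\zeta)|\ge e^{-C\tau|\zeta|}$. For $\zeta=iy$ with $y$ real, the $n$-th factor of $M$ has modulus at most $\min\{1,2/(b_n|y|)\}$. So at least $\sqrt{B|y|/(2e)}-n_\tau$ factors have modulus at most $1/e$, and $|G(iy)|\le e^{n_\tau-\sqrt{|y|}}$. The function $e^{\tau'\zeta/2}G(\zeta)$ has exponential type at most $\tau'/2$. By the Paley--Wiener theorem,
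\[
G(\zeta)=\int_0^\tau g(t)e^{-\zeta t}\,dt\qquad\text{with }\norme g_{L^2(0,\tau)}\le e^{C/\tau}.
\]

\emph{Step 2: proof of \eqref{eq:expa}.} We claim that
\[
G(\zeta)\hat f(\zeta)=\int_0^\tau g(t)\int_0^te^{-\zeta(t-t')}f(t')\,dt'\,dt.
\]
For $f=e^{-\lambda t}$, with any $\lambda$, the right-hand side is $(G(\zeta)-G(\lambda))/(\lambda-\zeta)$. This proves the claim for $e^{-\lambda t}$ when $G(\lambda)=0$. Differentiating in $\lambda$ proves it for $te^{-\lambda t}$ when $G(\lambda)=G'(\lambda)=0$. Consequently $|G\hat f|\le e^{C/\tau}\norme f_{L^1(0,\tau)}$ for $\operatorname{Re}\zeta\ge0$, and we divide by $M$.

\emph{Step 3: proof of \eqref{eq:expb}.} For $t\in\mathcal S_\tau$ and $|\arg\zeta|\le\pi/4$, we have $\operatorname{Re}(\zeta t)\ge\cos(3\pi/8)\tau|\zeta|$. By the residue theorem, $f(t)$ is the integral of $(2i\pi)^{-1}e^{-\zeta t}\hat f(\zeta)$ over the two rays, suitably oriented. We use \eqref{eq:expa} with $\tau/C_1$ in place of $\tau$, where $C_1=C_1(c_0)\ge2$ is large, and the lower bound on $F$. This gives
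\[
|f(t)|\le e^{C/\tau}\norme f_{L^1(0,\tau/2)}\int_0^\infty e^{C\sqrt R-c\tau R}\,dR\le e^{C'/\tau}\norme f_{L^1(0,\tau/2)}.
\]
Apply this bound to $e^{t\min\Lambda/2}f(t)$, whose exponents satisfy the counting bound with $\sqrt2c_0$. We obtain \eqref{eq:expb}.
\end{proof}

\subsection{Propagation of smallness for the flux}

For $k\ge1$, let $\Lambda_k$ be the family formed by the $\nu s_{k,j}$ and the $\alpha d_{k,n}$, a common value being counted twice. Let $\Lambda_0=(\alpha n^2\pi^2/L^2)_{n\ge1}$. These families satisfy the hypothesis of Lemma \ref{lem:exp} with the same $c_0$, and $\min\Lambda_k\ge ck^2$.

We call a solution of \eqref{eq:adj} \emph{elementary} if $\psi(0)$ is a finite combination of the $v_{\kappa,j}$, and $\xi$ is a finite sum of terms $e^{-\lambda t}g(x_2)\phi_\kappa$ with $\lambda\in\Lambda_k$, and $te^{-\lambda t}g(x_2)\phi_\kappa$ with $\lambda$ repeated in $\Lambda_k$. For each such $\psi(0)$, the Fredholm alternative provides one $\xi$ of this form. We may add to it any finite combination of free heat modes. So the initial data of elementary solutions are dense in $\X$. For any solution we write
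\[
\psi(t)=\sum_{\kappa,j}a_{\kappa,j}e^{-\nu s_{k,j}t}v_{\kappa,j},\qquad\xi=\sum_\kappa\xi_\kappa(t,x_2)\phi_\kappa,\qquad Y=\sum_\kappa f_\kappa(t)\phi_\kappa,
\]
and we introduce the nonincreasing function
\[
W(t)=\sup_{[t,\infty)\times\T}|Y|.
\]

For an elementary solution, we apply \eqref{eq:expb} to each $f_\kappa(a+\cdot)$, and we use $\sum_\kappa e^{k-c\tau k^2}\le e^{C/\tau}$. For all $a\ge0$ and $\tau\in(0,1]$, this gives
\begin{equation}\label{eq:hol}
|Y(t,x_1)|\le e^{C/\tau}\norme Y_{L^1((a,a+\tau)\times\T)}\qquad\text{if }t\in a+\mathcal S_\tau,\ |\operatorname{Im}x_1|\le1.
\end{equation}
By \eqref{eq:trace}, \eqref{eq:hol} and density, $W(t)$ is a continuous seminorm of $\Phi(0)\in\X$ for each $t>0$. It is therefore enough to prove Propositions \ref{prop:small} and \ref{prop:state} below for elementary solutions.

\begin{prop}\label{prop:small}
Let $\alpha,\nu,L>0$ be arbitrary. Let $D'\subset(0,T)\times\T$ be measurable, and let $t'>0$ be such that $D'\cap\{t<t'\}$ has positive measure. There is $C$, depending also on $D'$ and $t'$, such that every solution of \eqref{eq:adj} satisfies
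\begin{equation}\label{eq:small}
W(t')\le C\norme Y_{L^1(D')}.
\end{equation}
If $|\omega|>0$, there is $C$, depending also on $\omega$, such that
\begin{equation}\label{eq:smallprod}
W(\tau)\le e^{C/\tau}\norme Y_{L^1((0,\tau)\times\omega)}\qquad\text{for all }\tau\in(0,1].
\end{equation}
\end{prop}

We use the following result of Vessella \cite{Ves99}, in the form of \cite[Theorem 4]{AEWZ14}. \emph{Let $f$ be real analytic in the ball $B_{2R}\subset\R^n$, with $|\partial^\beta f|\le A\,|\beta|!\,(\varrho R)^{-|\beta|}$ for all multi-indices $\beta$, where $0<\varrho\le1$. Let $\mathcal E\subset B_R$ have positive measure. Then}
\begin{equation}\label{eq:ves}
\norme f_{L^\infty(B_R)}\le CA^{1-\gamma}\Big(\frac1{|\mathcal E|}\int_{\mathcal E}|f|\Big)^\gamma,
\end{equation}
\emph{where $C$ and $\gamma\in(0,1)$ depend only on $n$, $\varrho$ and $|\mathcal E|/|B_R|$.} The iteration near a density point used below comes from \cite{PW13,AEWZ14,EMZ15}. There it is applied to the norm of the state; here we apply it to $W$.

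\begin{proof}
Put $O=\norme Y_{L^1(D')}$, fix $b>0$, and let $a\ge0$ and $\tau\in(0,1]$ satisfy
\begin{equation}\label{eq:dens}
|D'\cap\mathcal R|\ge b\tau,\qquad\text{where }\mathcal R=(a+3\tau,a+4\tau)\times\T.
\end{equation}
In the variables $(y_1,y_2)$ given by $t=a+(7+y_1)\tau/2$ and $x_1=\pi y_2$, the set $\mathcal R$ becomes the square $(-1,1)^2\subset B_{3/2}$. On $B_3$ we have $t\ge a+2\tau$, so the complex disc of centre $t$ and radius $\tau/2$ lies in $a+\mathcal S_\tau$. By \eqref{eq:hol} and Cauchy's inequalities, \eqref{eq:ves} applies to the real and imaginary parts of $Y$, with $R=3/2$, an absolute constant $\varrho$, and $A=e^{C/\tau}W(a)$. We take for $\mathcal E$ the image of a subset of $D'\cap\mathcal R$ of measure exactly $b\tau$. This bounds $\sup_{\mathcal R}|Y|$. Using \eqref{eq:hol} again, with $a+3\tau$ in place of $a$, we get
\begin{equation}\label{eq:interp}
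W(a+4\tau)\le e^{C/\tau}W(a)^{1-\gamma}O^\gamma,
\end{equation}
where $\gamma\in(0,1)$ depends only on $b$, and $C$ only on $(\alpha,\nu,L,b)$.

By Fubini's theorem, we can choose $b$ such that the set $\mathcal T$ of times $t<t'$ at which the section of $D'$ has measure at least $2b$ has positive measure. Let $t_*<t'$ be a density point of $\mathcal T$. Set
\[
q=1-\gamma/2,\qquad t_n=t_*+\eta q^n,\qquad\tau_n=(t_n-t_{n+1})/4.
\]
The ratio $\tau_n/(t_n-t_*)$ depends neither on $n$ nor on $\eta$. So, for $\eta\in(0,1]$ small enough, $t_0\le t'$ and $\mathcal T$ fills at least half of each interval $(t_n-\tau_n,t_n)$. Then \eqref{eq:dens} holds for $(a,\tau)=(t_{n+1},\tau_n)$ and all $n\ge0$. Iterating \eqref{eq:interp} yields
\[
W(t_0)\le\exp\Big(C\sum_{n\ge0}\frac{(1-\gamma)^n}{\tau_n}\Big)W(0)^{(1-\gamma)^N}O^{1-(1-\gamma)^N}.
\]
The series is at most $C/\eta$, because $q>1-\gamma$. As $W(0)$ is finite for an elementary solution, we may let $N\to\infty$, and we obtain $W(t_0)\le e^{C/\eta}O$. This proves \eqref{eq:small}. For $D'=(0,\tau)\times\omega$ we can take $b=|\omega|$, $t_*=0$ and $\eta=\tau$, which gives \eqref{eq:smallprod}.
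\end{proof}

\subsection{Recovering the adjoint state from the flux}

\begin{prop}\label{prop:state}
Every solution of \eqref{eq:adj} satisfies, for $t>0$, $\kappa\neq0$ and $(k,j)\notin\mathcal I$,
\begin{equation}\label{eq:coef}
\delta_{k,j}|a_{\kappa,j}|e^{-\nu s_{k,j}t}\le Ce^{C(k+j)}W(t).
\end{equation}
Moreover, for $\tau\in(0,1]$ and $T>2\tau$,
\begin{equation}\label{eq:state}
\norme{\Phi(T)}_\X\le e^{C/\tau}W(T-2\tau)+C\sum_{\kappa,j}e^{kL}|a_{\kappa,j}|e^{-\nu s_{k,j}T}.
\end{equation}
\end{prop}

\begin{proof}
Let $\Phi$ be elementary.

\emph{Step 1: the velocity.} By translation in time, it suffices to prove \eqref{eq:coef} at $t=0$. Let $\zeta<0$ and $\sigma=\zeta/\alpha$. The function $\hat\xi=\int_0^\infty e^{\zeta t}\xi_\kappa\,dt$ vanishes at $0$ and $L$, and
\[
\alpha(-\hat\xi''+k^2\hat\xi-\sigma\hat\xi)=\xi_\kappa(0,\cdot)+\sum_n\frac{a_{\kappa,n}w_{k,n}}{\nu s_{k,n}-\zeta},\qquad\hat\xi'(L)=\hat f_\kappa(\zeta).
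\]
Multiplying by $V(\sigma,\cdot)$ and integrating by parts, we find
\begin{equation}\label{eq:lap}
-\alpha V(\sigma,L)\hat f_\kappa(\zeta)=\int_0^L\xi_\kappa(0,x_2)V(\sigma,x_2)\,dx_2+\sum_n\frac{a_{\kappa,n}Q_{k,n}(\sigma)}{\nu s_{k,n}-\zeta}.
\end{equation}
This identity between meromorphic functions extends to all $\zeta$. The product $F$ attached to $\Lambda_k$ is
\[
F(\zeta)=\frac{V(\zeta/\alpha,L)}{V(0,L)}\prod_n\Big(1-\frac\zeta{\nu s_{k,n}}\Big).
\]
We multiply \eqref{eq:lap} by the last product and let $\zeta\to\nu s$, where $s=s_{k,j}$. On the right-hand side only the term $n=j$ survives:
\[
\frac{|a_{\kappa,j}|}{\nu s}\,\big|Q_{k,j}(\nu s/\alpha)\big|\prod_{n\ne j}\Big|1-\frac s{s_{k,n}}\Big|=\alpha V(0,L)\,\big|(F\hat f_\kappa)(\nu s)\big|.
\]
This holds whether or not $\nu s$ is repeated in $\Lambda_k$. By Proposition \ref{prop:fact}, Lemma \ref{lem:prod} and \eqref{eq:count}, the left-hand side is at least $ce^{-C(k+j)}\delta_{k,j}|a_{\kappa,j}|$. Since $V(0,L)\le e^{kL}$, estimate \eqref{eq:expa} with $\tau=s^{-1/2}$ bounds the right-hand side by $Ce^{C(k+j)}W(0)$. This proves \eqref{eq:coef}.

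\emph{Step 2: the temperature.} We solve the heat equation sideways, as in the flatness approach \cite{MRR14}. By \eqref{eq:chi}, the function
\[
\eta_\kappa=\xi_\kappa-\sum_ja_{\kappa,j}e^{-\nu s_{k,j}t}\chi_{k,j}(\nu s_{k,j}/\alpha,\cdot)
\]
(the sum is absent for $\kappa=0$) solves $\partial_2^2\eta_\kappa=(k^2+\alpha^{-1}\partial_t)\eta_\kappa$, with Cauchy data $(0,f_\kappa)$ at $x_2=L$. This is an ordinary differential equation in $x_2$, with values in a finite dimensional space of exponential polynomials in $t$. Hence
\[
\eta_\kappa(T,x_2)=\sum_{n\ge0}\frac{(x_2-L)^{2n+1}}{(2n+1)!}\big((k^2+\alpha^{-1}\partial_t)^nf_\kappa\big)(T).
\]
By \eqref{eq:expb}, $|f_\kappa|\le A_k:=e^{C/\tau-c\tau k^2}W(T-2\tau)$ on the disc of centre $T$ and radius $\tau/2$. Cauchy's inequalities give
\[
\big|\big((k^2+\alpha^{-1}\partial_t)^nf_\kappa\big)(T)\big|\le A_k(k^2+Cn/\tau)^n\le A_k2^n\big(k^{2n}+(Cn/\tau)^n\big).
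\]
As $n^n/(2n)!\le1/n!$, we deduce that $|\eta_\kappa(T,x_2)|\le CA_k(e^{Ck}+e^{C/\tau})$. The sum of these bounds over $\kappa$ is at most $e^{C/\tau}W(T-2\tau)$. Together with $|\chi_{k,j}|\le Ce^{kL}$, this gives \eqref{eq:state}.
\end{proof}

\subsection{Duality: proof of Theorem \ref{th:main}}

Let $D'=\{(T-t,x_1)\ ;\ (t,x_1)\in D\}$ and $O=\norme Y_{L^1(D')}$.

\emph{Step 1: proof of (i).} For $(k,j)\in\mathcal I$, identity \eqref{eq:quasi} gives
\[
\langle U(T),\Psi_{\kappa,j}\rangle=e^{-\nu s_{k,j}T}\langle U_0,\Psi_{\kappa,j}\rangle
\]
for every control. So the states reached from $0$ lie in $\X_c$, and no datum outside $\X_c$ can be steered to zero.

Conversely, let $\Phi(0)$ be orthogonal to all the states reached from $0$. By \eqref{eq:dual} we have $O=0$, so $W(T)=0$ by \eqref{eq:small}. By \eqref{eq:coef}, $a_{\kappa,j}=0$ for $(k,j)\notin\mathcal I$. Consider
\begin{equation}\label{eq:tilde}
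\tilde\Phi(t)=\Phi(t)-\sum_{(|\kappa|,j)\in\mathcal I}a_{\kappa,j}e^{-\nu s_{k,j}t}\Psi_{\kappa,j}.
\end{equation}
The $\Psi_{\kappa,j}$ are eigenfunctions, bounded in $\X$, so for $t>0$ the series converges in the domain of the generator. Thus $\tilde\Phi$ solves \eqref{eq:adj} for $t>0$, has zero velocity, and has the same flux as $\Phi$. By \eqref{eq:state}, applied after a shift in time, it vanishes for large $t$. By backward uniqueness for the heat equation, it vanishes for all $t>0$. Hence $\Phi(t)\in\X_c^\perp$ for $t>0$, and $\Phi(0)\in\X_c^\perp$ by continuity. This proves the density.

\emph{Step 2: the positive parts of (ii) and (iii).} It suffices to prove
\begin{equation}\label{eq:obs}
\norme{\Phi(T)}_\X\le C_{\rm obs}\,O
\end{equation}
for the elementary solutions such that $a_{\kappa,j}=0$ whenever $(k,j)\in\mathcal I$. Indeed, let $U_0\in\X_c$ and let $\Phi$ be any elementary solution. With the notation \eqref{eq:tilde}, we then have
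\[
|\langle U_0,\Phi(T)\rangle|=|\langle U_0,\tilde\Phi(T)\rangle|\le C_{\rm obs}\norme{U_0}_\X\,O.
\]
The Hahn--Banach theorem and \eqref{eq:dual} provide $h\in L^\infty(D)$, of norm at most $C_{\rm obs}\norme{U_0}_\X/\alpha$, such that $U(T)$ is orthogonal to a dense subspace of $\X$. So $U(T)=0$.

Assume $t_D>T_0$. Choose $\varepsilon\in(0,1]$ with $3\varepsilon<t_D-T_0$, and set $t'=T-t_D+\varepsilon\le T-2\varepsilon$. Here the constants may depend on $T$, $D$ and $\varepsilon$. By \eqref{eq:small}, $W(t')\le CO$. By \eqref{eq:T0}, $1/\delta_{k,j}\le Ce^{\nu s_{k,j}(T_0+\varepsilon)}$. So \eqref{eq:coef} at time $t'$ gives
\[
|a_{\kappa,j}|e^{-\nu s_{k,j}T}\le Ce^{C(k+j)-\varepsilon\nu s_{k,j}}\,O.
\]
Then \eqref{eq:obs} follows from \eqref{eq:state} with $\tau=\varepsilon$.

Assume now $D=(0,T)\times\omega$. We use \eqref{eq:coef} and \eqref{eq:smallprod} at the time $\min\{T,s_{k,j}^{-1/2}\}$, and get
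\[
\delta_{k,j}|a_{\kappa,j}|\le Ce^{C(k+j)+C/T}\,O,
\]
with $C$ independent of $T$. We insert this in \eqref{eq:state} with $\tau=\min\{1,T\}/3$, noting that $W(T-2\tau)\le W(\tau)\le e^{C/\tau}O$. After enlarging $C$, we obtain \eqref{eq:obs} with $C_{\rm obs}=Ce^{C/T}(1+\Theta_C(T))$.

\emph{Step 3: the negative parts of (ii) and (iii).} Suppose that every $U_0\in\X_c$ can be steered to zero by some $h\in L^2(D)$. By the open mapping theorem, $h$ can be chosen with $\norme h_{L^2}\le C\norme{U_0}_\X$. Then $\norme\theta_{L^2((0,T)\times\Omega)}\le C\norme{U_0}_\X$, where $C$ depends on $T$ and $D$. The control vanishes after $t_D$, so backward uniqueness, first for $\theta$ and then for $u$, gives $U(t_D)=0$.

Let $\delta_{k,j}<1$. Then $(k,j)\notin\mathcal I$, so $U_0=(v_{k,j},0)$ belongs to $\X_c$. Choose $z\in Z_{k,j}$ with $|\nu s_{k,j}-\alpha z|=\delta_{k,j}$, and integrate \eqref{eq:quasi} over $(0,t_D)$. Since $\langle U_0,\Psi^z_{k,j}\rangle=1$ and $|\chi_{k,j}(z,\cdot)|\le C$, we get
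\[
1\le C\delta_{k,j}e^{\nu s_{k,j}t_D}.
\]
Hence $\Theta_0(t_D)<\infty$, and in particular $t_D\ge T_0$. \qed

\subsection{Dependence on the parameters: proof of Theorem \ref{th:arith}}

If $\alpha=\nu$, then $\dist(\nu s_{k,j},\alpha Z_{k,j})\ge c/k$ by \eqref{eq:count}. This proves (i). From now on we write $\rho=\alpha/\nu$. For a triple $\beta=(k,j,n)$ with $n\ne j$, let $s_\beta=s_{k,j}$, and let $z_\beta$ be the element of index $n$ of $Z_{k,j}$. That is, $z_\beta=s_{k,n}$ if $n\equiv j$, and $z_\beta=d_{k,n}$ otherwise.

\emph{Proof of (ii).} The set $\mathcal N/\nu$ consists of the numbers $\rho_\beta=s_\beta/z_\beta$. Since $s_{1,j}\sim(j\pi/L)^2$, those with $k=1$ and $j,n$ odd are already dense in $(0,\infty)$.

Fix an interval $I=[a,b]$ with $0<a<b$, and let $\rho\in I$. We have
\begin{equation}\label{eq:rho}
|\nu s_\beta-\alpha z_\beta|=\nu z_\beta|\rho-\rho_\beta|,\qquad z_\beta\ge1.
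\end{equation}
This quantity is at least $\nu a/2$ if $\rho_\beta\notin[a/2,2b]$, so we discard such triples. The others satisfy $z_\beta\le2s_\beta/a$. There are $O(k+j)$ of them for each $(k,j)$, and $O(R^{3/2})$ of them with $s_\beta\le R$.

If $\alpha\notin\mathcal N$ and the parameters are not regular, then $|\rho-\rho_\beta|\le e^{-(k+j)}$ for infinitely many $\beta$. Since $\sum_\beta e^{-\eta(k+j)}<\infty$ for every $\eta>0$, such $\rho$ form a set of Hausdorff dimension zero. On the other hand, the $\rho\in I\setminus(\mathcal N/\nu)$ such that $|\rho-\rho_\beta|<\exp(-s_\beta^2)$ for infinitely many $\beta$ form a dense $G_\delta$ subset of $I$. For them $T_0=+\infty$, by \eqref{eq:rho}.

\emph{Proof of (iii).} We keep the same interval and the same triples. Fix a sign, and put $r(R)=\exp(-\nu\tau R\pm R^{3/4})$. Let $J_\beta$ be the open interval with centre $\rho_\beta$ and radius $r(s_\beta)$. By the counting bound above, there is $R_0$ such that
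\begin{equation}\label{eq:tail}
\sum_{s_\beta\ge R}|J_\beta|<R^2r(R)<|I|\qquad\text{for all }R\ge R_0.
\end{equation}
The compact set $I\setminus\bigcup_{s_\beta\ge R_0}J_\beta$ has positive measure and empty interior. Let $\mathcal K$ be the support of the restriction of Lebesgue measure to this set. It is nonempty, compact, nowhere dense, and has no isolated point.

Let $J$ be a gap of $\mathcal K$, that is, a bounded component of $\R\setminus\mathcal K$. Up to a null set, $J$ is covered by the intervals $J_\beta$ with $s_\beta\ge R_0$ that meet it. These intervals avoid $\mathcal K$, so they lie in $J$. Choose among them one for which $s_\beta$ is least. By \eqref{eq:tail},
\[
2r(s_\beta)\le|J|<s_\beta^2r(s_\beta).
\]
So the endpoints of $J$ are at distance less than $s_\beta^2r(s_\beta)$ from $\rho_\beta$, and $s_\beta\to\infty$ as $|J|\to0$. Every neighbourhood of a point of $\mathcal K$ contains a gap. Hence, for every $R$, the relatively open set
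\[
\{\rho\in\mathcal K\ ;\ |\rho-\rho_\beta|<s_\beta^2r(s_\beta)\text{ for some $\beta$ with }s_\beta\ge R\}
\]
is dense in $\mathcal K$. By Baire's theorem, some $\rho\in\mathcal K$ lies in all these sets and outside the countable set $\mathcal N/\nu$. For this $\rho$, \eqref{eq:rho} gives
\[
\delta_{k,j}\ge c\,r(s_{k,j})\ \text{ for all }(k,j),\qquad\delta_{k,j}\le Cs_{k,j}^3\,r(s_{k,j})\ \text{ for infinitely many }(k,j).
\]
Thus $T_0=\tau$. With the sign $+$ we have $\Theta_C(\tau)<\infty$ for every $C$. With the sign $-$ we have $\Theta_0(\tau)=\infty$. Since $I$ is arbitrary, Theorem \ref{th:main}(iii) concludes.

\emph{Proof of (iv).} Now $\rho\ne1$ is fixed and $L$ varies. Put $p=kL$. By \eqref{eq:root}, $Lm_{k,j}=\mu_j(p)$, where $\mu_j\in(j\pi,(j+1)\pi)$ solves
\[
\mu_j-2\arctan\big(\mu_j/H(p)\big)=j\pi,
\]
with $H(p)=p\tanh(p/2)$ for $j$ odd and $H(p)=p\coth(p/2)$ for $j$ even. By the implicit function theorem, $\mu_j$ is real analytic on $(0,\infty)$, and
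\[
(\mu_j^2)'=-\frac{4H'\mu_j^2}{\mu_j^2+H^2-2H}.
\]
Since $H'$ is bounded and $H^2-2H\ge-1$, this derivative is bounded uniformly in $j$ and $p$. It tends to $-4H'$, locally uniformly, as $j\to\infty$ with fixed parity. Let
\[
G_\beta(L)=L^2(s_\beta-\rho z_\beta)=(1-\rho)p^2+\mu_j(p)^2-\rho\tilde\mu_n(p)^2,
\]
where $\tilde\mu_n=\mu_n$ if $n\equiv j$, and $\tilde\mu_n=n\pi$ otherwise. Each $G_\beta$ is analytic and unbounded, so it has at most countably many zeros. Hence $\alpha\in\mathcal N$ for at most countably many $L$.

These widths are dense. Indeed, fix $L_*>0$ and let $k$ be large. If $\rho>1$, take $n=1$ and $j$ odd with $j\pi=\sqrt{\rho-1}\,kL_*+O(1)$. If $\rho<1$, take $j=1$ and $n$ odd with $n\pi=\sqrt{1/\rho-1}\,kL_*+O(1)$. In both cases $G_\beta(L)=(1-\rho)k^2(L^2-L_*^2)+O(k)$. For large $k$, this changes sign in any given neighbourhood of $L_*$.

It remains to bound the dimension. Consider the four functions
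\begin{equation}\label{eq:lim}
p\mapsto2(1-\rho)p-4(1-\epsilon\rho)H'(p),\qquad\epsilon\in\{0,1\},
\end{equation}
given by the two choices of $H$. They are analytic and unbounded. So, for all $L_*$ outside a countable set, none of them vanishes at any of the points $kL_*$, $k\ge1$. Fix such an $L_*$. We discard the triples for which $|G_\beta|>1$ on the whole of $[L_*/2,2L_*]$. The others satisfy $n=O(k+j)$ and $j=O(k+n)$.

We have $k^{-1}G_\beta'(L)=2(1-\rho)kL+O(1)$, so $|G'_\beta|\ge1$ on $[L_*/2,2L_*]$ when $k$ exceeds some $k_0$. For each $k\le k_0$, the indices $j$ and $n$ tend to infinity together. For fixed parities, $k^{-1}G_\beta'(L)$ then converges uniformly to one of the functions \eqref{eq:lim}, evaluated at $kL$. So there are $c_*>0$ and a compact interval $J$ centred at $L_*$ on which $|G'_\beta|\ge c_*$ for all but finitely many $\beta$. For these $\beta$, the set $\{L\in J\ ;\ |G_\beta(L)|\le e^{-(k+j)}\}$ is an interval of length at most $2e^{-(k+j)}/c_*$. A width $L\in J$ which is not regular is a zero of some $G_\beta$, or lies in infinitely many of these intervals. As in (ii), such widths form a set of dimension zero. Countably many intervals $J$ cover all the admissible $L_*$, and (iv) follows. \qed

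\subsection{Two heated walls: proof of Theorem \ref{th:two}}

Let $Y^0=-\partial_2\xi(t,x_1,0)=\sum_\kappa f^0_\kappa\phi_\kappa$. Identity \eqref{eq:dual} now contains a second integral, with $(h_0,Y^0)$ in place of $(h,Y)$. By reflection, Proposition \ref{prop:small} also holds for $Y^0$. We redefine $W$ with $|Y|+|Y^0|$ in place of $|Y|$, and \eqref{eq:state} remains true. Two points need to be checked.

First, let $z\in Z^S_{k,j}$. Then $w_{k,j}$ is orthogonal to $E(z,\cdot-\ell)$, by Proposition \ref{prop:fact}. It is also orthogonal to the solution of $y''=(k^2-z)y$ of the opposite parity, hence to all the solutions. So $\partial_2\chi_{k,j}(z,0)=0$. Therefore both fluxes of $\Psi^z_{\kappa,j}$ vanish, and \eqref{eq:quasi} still holds.

Second, we prove \eqref{eq:coef} with the new $\delta_{k,j}$. Let $f=f_\kappa+f_\kappa^0$ if $j$ is odd, and $f=f_\kappa-f^0_\kappa$ if $j$ is even. Multiplying the equation for $\hat\xi$ by $E(\sigma,\cdot-\ell)$, we obtain, in place of \eqref{eq:lap},
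\[
-\alpha E(\sigma,\ell)\hat f(\zeta)=\int_0^L\xi_\kappa(0,x_2)E(\sigma,x_2-\ell)\,dx_2+\sum_{n\equiv j}\frac{a_{\kappa,n}P_{k,n}(\sigma)}{\nu s_{k,n}-\zeta}.
\]
The zeros of $E(\cdot,\ell)$ are simple, and are the $d_{k,n}$ with $n\equiv j$. So Lemma \ref{lem:exp} applies to $f$, with the family formed by the $\nu s_{k,n}$ and the $\alpha d_{k,n}$ for $n\equiv j$. With the corresponding product $F$, and $s=s_{k,j}$, we get
\[
\frac{|a_{\kappa,j}|}{\nu s}\,\big|P_{k,j}(\nu s/\alpha)\big|\prod_{z\in Z^S_{k,j}}\Big|1-\frac sz\Big|=\alpha E(0,\ell)\,\big|(F\hat f)(\nu s)\big|.
\]
Estimate \eqref{eq:coef} follows as before, from the factorization of $P_{k,j}$.

The proof of Theorem \ref{th:main} can now be repeated. So can the proof of Theorem \ref{th:arith}, restricted to the triples with $n\equiv j$, because its density statements only used $j$ and $n$ odd. \qed

\section{Perspectives and related references}

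\subsection{Minimal times for parabolic systems}

For systems of heat equations in one dimension, the role of Diophantine approximation and the existence of a minimal time were found in \cite{LdT13,AKBGT14}. The joint effect of close eigenvalues and close eigenfunctions is studied in \cite{BBM20,Sam19}. Problems with a tensor product structure in higher dimension are treated in \cite{BBGO14,BO24,AKBGMT24}. The last of these works, which builds biorthogonal families for localized controls in a cylinder, is the closest to ours in its aims. System \eqref{eq:sys} has no such structure, since $m_{k,j}$ and $w_{k,j}$ depend on $k$. Observability from measurable interior sets for coupled parabolic systems is obtained in \cite{FWYZ26,CLB26}.

\subsection{Explicit values of the parameters}

Theorem \ref{th:main} reduces the control problem to an arithmetic question on the roots of \eqref{eq:root}. We have solved this question for $\alpha=\nu$, and for almost every $L$ when $\alpha\ne\nu$. We do not know how to decide it for an arbitrary given triple, for instance $\alpha=2\nu$ and $L=1$.

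\subsection{The nonlinear system}

All our results concern the linearized equations. With interior controls, the nonlinear Boussinesq system is known to be locally null-controllable with few components, see \cite{Car12} and, with the cost $e^{C/T}$, \cite{HS26}. In the channel, the quadratic term is used in \cite{CE19} to act on the mean flow of the Navier--Stokes equations. It may act in the same way on the modes $\Psi_{\kappa,j}$, so our negative results do not imply an obstruction for the nonlinear system.

\end{document}
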